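# Random Best Responses Reach an Equilibrium in Network Formation under Maximum Carnage Attack with Edge Price at Least One

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network formation game of Goyal et al. [WINE'16], selfish players buy edges and immunization, and an adversary then destroys a largest connected set of unprotected players. The equilibria of this game are well understood, and a best response can be computed efficiently. Whether best-responding players ever arrive at an equilibrium has remained open: they do so in simulations, but best response cycles exist.

We settle this question for random activation and random tie-breaking whenever the edge price is at least 1. For every number of players, every positive immunization price and every initial profile, we construct a polynomially long sequence of best responses that ends in an equilibrium. The sequence may contain switches between equally good strategies. Hence, if randomly chosen players pick randomly among all their best responses, an equilibrium is reached with probability one. This holds both for unrestricted best responses and for the swapstable dynamics of Goyal et al.

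## 1 Introduction

Networks like the Internet are under permanent reconstruction. Their operators add links, cancel links and adjust their spending on security, and each such decision changes what is best for everybody else. A new link may make a neighbor's link superfluous, and a cancelled firewall may turn a safe neighborhood into an attractive target.

Strategic network formation describes the outcome of this process by equilibria. Such a description is convincing only if players can compute their best responses and if playing them leads to an equilibrium. For the model with attack and immunization by Goyal et al. [7], the first requirement was established by Friedrich et al. [6]. We establish the second for the main adversary of the model, for edge prices of at least 1 and random tie-breaking.

### 1.1 Related Work

The model of Goyal et al. [7] extends the reachability game of Bala and Goyal [2] by an attack that spreads through unprotected nodes. Goyal et al. show that equilibria are diverse but sparse. For constant prices above 1, non-trivial equilibria have nearly optimal welfare, with tight bounds due to Doubez, Lenzner and Wunderlich [5]. Chen et al. [4] study a variant with probabilistic spread. Friedrich et al. [6] compute best responses in polynomial time against the maximum carnage and random attack adversaries. Àlvarez and Messegué [1] do so against the maximum disruption adversary under a connectivity assumption.

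Much less is known about the dynamics. Goyal et al. observe convergence in simulations of *swapstable* dynamics, in which a player changes at most one edge at a time, as in [9]. They conjecture that convergence is general and fast. They also exhibit a best response cycle, which depends on how ties are broken. Friedrich et al. report convergence in experiments with unrestricted best responses. We know of no earlier proof that an equilibrium is even reachable from every profile.

Without an adversary, Bala and Goyal [2] prove convergence of a random best response process with simultaneous moves and inertia. From them we borrow the idea of letting indifferent players move their edges to a common node. In related games, reachability can fail. Kawald and Lenzner [8] give best response cycles with no exit for asymmetric swap games, and Chauhan et al. [3] do so for a game with edge failures.

### 1.2 Our Contribution

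Consider the maximum carnage adversary, any edge price $\alpha\ge1$ and any immunization price $\beta>0$. We show that from every profile some sequence of polynomially many best responses leads to an equilibrium, and that it can be computed in polynomial time (Theorem 1). One proof covers unrestricted best responses, where the sequence ends in a Nash equilibrium, and swapstable best responses, where it ends in a swapstable equilibrium. It follows that both dynamics reach an equilibrium almost surely under random activation and random tie-breaking (Theorem 2). For these dynamics and $\alpha\ge1$, this proves the general convergence conjectured by Goyal et al.

Two limitations should be kept in mind. As in [2], a player who already plays a best response may switch to another one, and our proof uses such moves. Moreover, the polynomial bound concerns the constructed sequence. We do not prove that the random process is fast.

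### 1.3 Organization of the Paper

Section 2 defines the game and the dynamics. Section 3 presents an algorithm that schedules best responses. We first describe how its three subroutines fit together and then prove each of them correct. Section 4 treats the random dynamics, and Section 5 lists open problems.

## 2 Model

There are $n$ players, whom we identify with the nodes of a network. Each player $i$ chooses a set $X_i$ of *partners* and pays $\alpha$ for an edge to each of them. We say that $i$ *owns* these edges and that they *point to* her partners. She also decides whether to pay $\beta$ to be *immunized*; otherwise she is *vulnerable*. All edges together form an undirected multigraph $G$. The graph $G-i$ does not depend on the strategy of $i$. Throughout, $\alpha\ge1$ and $\beta>0$.

A *region* is a connected component of the subgraph induced by the vulnerable nodes. Let $t$ be the largest size of a region, with $t=0$ if there is none. The regions of size $t$ are *targeted*, and $k$ denotes their number. The *maximum carnage adversary* destroys a targeted region chosen uniformly at random. If $t=0$, nothing is destroyed.

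The *benefit* $B(i)$ is the expected size of the component of $i$ after the attack, counted as $0$ if she is destroyed. Her *utility* is $B(i)$ minus her payments.

We consider two kinds of moves.

- In an *unrestricted move*, a player chooses any strategy.
- In a *swap move*, she adds, drops or redirects at most one of her edges and may also change her immunization choice.

Both kinds allow her to keep her strategy. Fix one kind; all statements below hold for both. A *best response* is a move of maximum utility. A player is *content* if keeping her strategy is a best response, and a profile is an *equilibrium* if all players are content. This is a Nash equilibrium for unrestricted moves and a swapstable equilibrium for swap moves.

A *step* consists of one player playing a best response. We say that we *can reach* a profile if some sequence of steps leads to it.

## 3 The Scheduling Algorithm

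Since best responses can cycle, we have to choose carefully who moves and how ties are broken.

### 3.1 Key Observations

**Observation 1:** An edge can be redirected without loss from a node to an immunized neighbor of that node. So edges can be steered towards few endpoints.

**Observation 2:** Once no two vulnerable nodes are adjacent, this steering yields a simple form. Call a profile *normal* if every edge points to an immunized player who owns no edge. In a normal profile, the nodes to which edges point are *hubs* and all other players are *clients*.

**Observation 3:** If a hub buys an edge to another hub, all her neighbors can follow that edge, and she stops being a hub. We therefore measure progress by the number of hubs. As long as this number does not drop, we can keep the players from creating additional cycles.

### 3.2 Main Algorithm

**Theorem 1.** *Let $\alpha\ge1$ and $\beta>0$, and consider the maximum carnage adversary with either unrestricted moves or swap moves. From every profile there is a sequence of best responses, not necessarily strictly improving, that ends in an equilibrium. Its length is bounded by a polynomial in $n$ that does not depend on $\alpha$ or $\beta$. For rational prices it can be computed in polynomial time.*

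The sequence is produced by the following algorithm, which halts as soon as it meets an equilibrium.

> **Algorithm 1: ReachEquilibrium**
> 1. Call **ShrinkRegions** to reach a profile with $t\le1$.
> 2. Call **Normalize** to reach a normal profile.
> 3. While there is a hub, call **ReduceHubs** to reach a normal profile with fewer hubs.
> 4. While some player is not content, let her change her immunization choice.

Assume that each subroutine reaches its stated goal or an equilibrium (Lemmas 6, 8 and 15). Then only line 4 remains to be checked. At that point there are no edges, and by Lemma 1(c) below every player has a best response without edges. If $q$ other players are vulnerable, she chooses between the utilities $1-\beta$ and $q/(q+1)$. The latter increases with $q$. So after one player has strictly gained by switching, all further switches go in the same direction, and we reach an equilibrium within $n$ steps. The length and the running time are analyzed in Section 3.7.

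### 3.3 Turns

Fix a player $i$. A node $y$ *dominates* a node $x$ if $G-i$ contains a path from $x$ to $y$, possibly of length zero, on which no immunized node is followed by a vulnerable one. Domination is transitive. Part (a) of the next lemma extends an exchange argument from [6, 7].

**Lemma 1.** *Let $p$ be the probability that $i$ survives.*

- *(a) If $y$ dominates her partner $x$, then redirecting the edge from $x$ to $y$ does not decrease $B(i)$. If $y$ is joined to $i$ by another edge, then dropping the edge to $x$ does not decrease $B(i)$.*
- *(b) If the component of her partner $x$ in $G-i$ has $q$ nodes, then dropping the edge to $x$ decreases $B(i)$ by at most $pq$.*
- *(c) Suppose her current partners lie in a set $D$, and every non-isolated node of $G-i$ is dominated by a node of $D$. Then she has a best response with all partners in $D$.*

*Proof.* For (a) and (b) we may assume $p>0$. The only possible effect of these changes on the regions is to split the region of $i$. Since $p>0$, that region is not the only targeted one. Hence $p$ does not decrease, and the distribution of the attack conditioned on her survival stays the same.

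In (a), whenever $x$ survives, so does the whole path to $y$. Thus $i$ still reaches every node that she reached before. In (b), she loses at most $q$ nodes in every attack that she survives.

For (c), take any best response and consider a partner outside $D$. If it is isolated in $G-i$, drop it, which loses at most $1\le\alpha$ by (b). Otherwise apply (a). A swap move remains a swap move under these changes. ∎

Given a priority order on the nodes, a *turn* of $i$ repeats the following rules until neither applies.

- If she is not content, she plays a best response.
- If she is content, but can drop an edge or redirect an edge to a node of higher priority without losing utility, she does so.

Every such move is a step. In a turn *towards* $D$, the nodes of $D$ have the highest priorities.

**Lemma 2.** *A turn has polynomially many steps. Afterwards $i$ is content, and the following hold.*

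- *(T1) Dropping any one of her edges would decrease $B(i)$ by more than $\alpha$. In particular, no partner is isolated in $G-i$, and she owns no edge if she lies in the only targeted region.*
- *(T2) No partner is dominated by a node of higher priority, or by a node that is joined to $i$ by another edge.*

*Proof.* Each step lexicographically increases the triple formed by her utility, the negated number of her edges and the sum of her partners' priorities. A benefit is a fraction with numerator at most $n^2$ and denominator at most $n$, so the triple takes polynomially many values. Properties (T1) and (T2) follow from the stopping condition and Lemma 1. ∎

By (T1), a turn can increase $t$ only if the player is immunized at its start and is vulnerable and owns no edge at its end.

### 3.4 ShrinkRegions: Separating the Vulnerable Nodes

A *center* is a vulnerable node to which some vulnerable player owns an edge. A *star* is a component of $G$ that consists of a center who owns no edge and of vulnerable nodes of degree one, called its *spokes*. A component is *mixed* if it contains an immunized node. A profile is *tidy* if every center lies in a star. In a tidy profile, every region with at least two nodes is a star.

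In this section, immunized nodes have the highest priority, followed by the centers. A component of $G-i$ with an immunized node contains, for each of its vulnerable nodes, an immunized node that dominates it. A component with an edge but no immunized node contains a center, which dominates all its nodes. So after a turn of $i$:

$(*)$ Every vulnerable partner of $i$ was a center before, and its component in $G-i$ contains no immunized node.

**Lemma 3.** *Let $C$ be the set of centers, and let $c\in C$ not lie in a star. By one turn of each vulnerable player who owns an edge to $c$, we can reach a profile whose centers all lie in $C\setminus\{c\}$. After each of these turns, every vulnerable partner of the mover lies in $C\setminus\{c\}$ and has no immunized neighbor other than the mover. The value $t$ does not increase.*

*Proof.* Let $N$ be the set of these players. Give priority to the immunized nodes and then to $C\setminus\{c\}$, and call all these nodes *preferred*. It suffices to order $N$ so that, for each mover $i$, the node $c$ is isolated in $G-i$, or is dominated by a preferred node, or is dominated by a node that owns an edge to $i$. The argument for $(*)$ then applies with $C\setminus\{c\}$ in place of the centers.

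Suppose first that $c$ owns an edge or has an immunized neighbor. Then $c$ is joined to a preferred node by an edge that no member of $N$ owns, and any order works.

Otherwise, as $c$ is not in a star, some $j\in N$ has a second incident edge. Either $j$ is a center, or she is joined to a preferred node by an edge owned by herself or by an immunized player. Let $j$ move last. Until then, the required path from $c$ leads to or through $j$. When $j$ moves, $c$ is isolated in $G-j$. ∎

Repeating Lemma 3 makes any profile tidy. To control this process, let $W$ be the number of centers plus the number of immunized players.

**Lemma 4.** *Consider a profile that is not tidy, has $t\ge2$, and in which at most one center owns an edge. Let $q$ be the number of centers with an immunized neighbor. Then we can decrease $t$, or reach a tidy profile with the same $t$ in which $W$ is smaller by at least $\max\{1,q\}$.*

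*Proof.* Apply Lemma 3 repeatedly, starting with the center who owns an edge if there is one. Then no mover is a center. Assume that $t$ does not decrease.

A mover who ends her turn immunized has a vulnerable neighbor. Otherwise she could save $\beta$ without becoming targeted. As she was not a center, this neighbor is her partner, and hence one of the original centers. Charge her immunization to it.

Immunized players do not move, so a charged node keeps an immunized neighbor. It is therefore never charged again, and it is not a center at the end. The first center that we treat is never charged, and neither are the $q$ centers that have an immunized neighbor initially. None of these is a center at the end. ∎

**Lemma 5.** *If $t\ge2$ and $t(1-1/k)\le\alpha$, then we can decrease $t$.*

*Proof.* Let the owner $i$ of an edge inside a targeted region take a turn, and suppose that $t$ is unchanged. Every targeted region not containing $i$ was targeted before, so $k$ has not increased.

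Suppose $i$ now lies in a targeted region and has a vulnerable partner. By $(*)$, the component of that partner in $G-i$ has at most $t-1$ nodes. By Lemma 1(b), dropping the edge loses at most $(t-1)(1-1/k)\le\alpha$, contradicting (T1).

So the number of edges inside targeted regions has decreased. The hypothesis still holds, and we repeat. ∎

**Lemma 6.** *From every profile we can reach an equilibrium or a profile with $t\le1$.*

*Proof.* At the start, and whenever $t$ decreases to a value of at least $2$, we make the profile tidy. For a tidy profile with $t\ge2$, let $M$ be the number of nodes in mixed components, and define the Rosenthal-type potential [10]
$$Q=\sum_{\text{stars }S}\ \sum_{r=2}^{\min\{|S|,\,t-1\}}(r-\alpha-1)\;+\;\sum_{r=1}^{k}\bigl(t(1-1/r)-\alpha-1\bigr).$$
An isolated vulnerable player has utility $1$. With $t$ held fixed in the formula, removing a spoke from her star decreases $Q$ by her utility minus $1$. So when a vulnerable player moves between stars and isolation without changing $t$, the change in $Q$ equals the change in her utility.

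We show how to decrease
$$(t,\ W,\ \text{number of immunized players},\ -M,\ -Q)$$
lexicographically.

If some player outside the mixed components is not content, let $i$ be such a player. Otherwise, the spokes of a targeted star are content, so $k\ge2$. Every mixed component then has fewer than $t$ nodes, since such a spoke could otherwise obtain benefit at least $t+1$ by redirecting her edge. If there is no immunized player, we are at an equilibrium. If there is one, let her be $i$.

Now $i$ takes a turn. By the choice of $i$, the value $t$ does not increase, and we may assume that it is unchanged. Afterwards, $i$ is the only possible new center and the only center who may own an edge.

**Case 1:** *$i$ ends immunized.* Then $W$ has grown by at most $1$. By Lemma 5 we may assume $t(1-1/k)>\alpha$, so $k\ge2$. Each targeted region is one of the former stars. Since $i$ is content, she owns an edge into each of them, and by $(*)$ it points to the center. Lemma 4 with $q\ge2$ yields a net decrease.

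**Case 2:** *$i$ ends vulnerable and the profile is not tidy.* Then $W$ has not grown, and Lemma 4 applies.

**Case 3:** *$i$ ends vulnerable and the profile is tidy.* Again $W$ has not grown. If $i$ was immunized, there are now fewer immunized players. Otherwise her utility has strictly increased. She is not a center, as her strategy would then be unchanged. So she has either joined a mixed component, which increases $M$, or moved between stars and isolation, which increases $Q$. ∎

### 3.5 Normalize: Directing All Edges to Hubs

A player may give up immunization even though she is then destroyed for sure. The following lemma repairs the resulting profile.

**Lemma 7.** *Suppose that a vulnerable player $o$ owns no edge and that every edge between vulnerable nodes points to $o$. Let her vulnerable neighbors take one turn each, with priority for immunized nodes. Then they all end with immunized partners only, and afterwards $t\le1$.*

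*Proof.* Let $j$ be the mover, and let $R$ be the region of $o$ in $G-j$. Suppose $|R|\ge2$. An edge into $R$ would either put $j$ into the only targeted region or, if she is immunized, lead into a region that is destroyed for sure. Both contradict (T1). Every vulnerable node that forms a region of $G-j$ by itself is isolated or has an immunized neighbor there. It is excluded by (T1) or (T2). ∎

**Lemma 8.** *From every profile with $t\le1$ we can reach a normal profile.*

*Proof.* In a *round*, every immunized player who owns an edge takes one turn towards the immunized nodes. Since $t\le1$, she ends with immunized partners only.

If a mover $o$ ends vulnerable, we abort the round. If she has a vulnerable neighbor, she lies in the only targeted region and owns no edge, and we restore $t\le1$ by Lemma 7. Then we start a new round. Only players who own edges ever begin a turn. So every abort lexicographically decreases the pair (number of players who own an edge, number of immunized players), and some round is completed.

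Now all edges point to immunized nodes. Oriented away from their owners, they form no directed cycle, since the player on the cycle who moved last would violate (T2). Order the players so that all edges point forward, and let $D$ be the set of immunized players who own no edge.

Let the owners of edges take turns towards $D$ in this order. By induction, players who have moved own edges into $D$ only. So no edge points to the current mover $i$ or to an earlier mover. Following owned edges shows that every non-isolated node of $G-i$ is dominated by a node of $D$. Thus $i$ also ends with all partners in $D$, and the final profile is normal. ∎

### 3.6 ReduceHubs: Best Responses in Normal Profiles

Consider a normal profile with a non-empty set $H$ of hubs, and let $m$ be the number of vulnerable players. No two of them are adjacent, so for $m\ge1$ the adversary destroys one of them uniformly at random.

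A client is *isolated*, a *leaf* or a *connector* if she owns zero, one or at least two edges, respectively. Unless stated otherwise, clients take their turns towards $H$. By Lemma 2, the profile then stays normal and gains no hub.

For hubs $x,y$, let $g(x,y)$ be the expected number of nodes that are reachable from $y$ but not from $x$ after the attack. If $x$ is content, then $g(x,y)\le\alpha$ for all hubs $y$.

#### 3.6.1 Eliminating a Hub

**Lemma 9.** *In each of the following situations we can reach a normal profile with fewer hubs.*

- *(a) Some hub has degree one.*
- *(b) Some connector is immunized.*
- *(c) Some hub has no immunized neighbor and is not content.*
- *(d) Some component contains hubs, and all its hubs $x$ satisfy $B(x)\le\alpha$.*

*Proof.* (a) The neighbor of the hub takes a turn and drops the edge by (T1).

(b) Let $x$ and $y$ be partners of the connector. For all other clients, $y$ dominates $x$. Let the other neighbors of $x$ take turns towards $H\setminus\{x\}$, and then apply (a).

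(c) By Lemma 1(c), this hub $x$ has a best response whose partners are other hubs. Let her play it. If she stays immunized, she has bought an edge and is dominated by another hub. Her former neighbors take turns towards $H\setminus\{x\}$, after which she is a client. If she becomes vulnerable, she lies in the only targeted region, so her best response contains no edge. We apply Lemma 7, giving the highest priority to $H\setminus\{x\}$.

(d) Let the vulnerable clients of the component take one turn each. For a mover $i$ and a hub $x$ of the component, let $b$ be the expected size of the component of $x$ in $G-i$ after a uniformly random vulnerable node other than $i$, if there is one, is destroyed.

Conditioned on an attack on $i$, the benefit of $x$ is at least $b$. The same holds conditioned on an attack elsewhere. Hence $b\le B(x)\le\alpha$. An edge to $x$ is worth at most $b$ to $i$, whatever her immunization choice. By (T1) she leaves the component, and this does not increase $B(x)$.

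The remaining nodes are all immunized and form components of size at most $\alpha$. By Lemma 1(b) and (T1), the remaining clients also leave in their turns. ∎

As soon as Lemma 9 applies or a hub loses all her edges, ReduceHubs has reached its goal. **In the rest of Section 3.6 we assume that this never happens.** In particular, a client who ends a turn immunized is a leaf. She is not a connector by (b). She is not isolated by (d), since an edge to a hub $x$ would give her an additional benefit of $B(x)$.

#### 3.6.2 Immunized Leaves

Lemma 9(c) says nothing about hubs with immunized leaves, so we keep these leaves together. A normal profile is *gathered* if all immunized leaves have the same partner.

Consider an immunized client, and let $b(X)$ be her benefit if she chooses the partner set $X\subseteq H$. Giving up immunization turns this benefit into $b(X)\,m/(m+1)$. So if the hub $x$ has a content immunized leaf, then
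$$B(x)\ge\beta(m+1)\qquad\text{and}\qquad B(x)-\alpha-\beta\ \ge\ \max\Bigl\{1-\beta,\ \frac{m}{m+1}\Bigr\}.\tag{1}$$

**Lemma 10.** *If the hub $x$ has a content immunized leaf, then we can move all immunized leaves to $x$, changing nothing else, so that one of them is content at the end.*

*Proof.* Let $\ell$ be the content leaf, and let $\ell'$ be an immunized leaf at a hub $z\ne x$. For hubs $y,y'$, let $\rho(y,y')$ be the probability that they are connected after the attack. Let $B_0(y)$ be the benefit of $y$ in $G-\ell-\ell'$. Since $\ell$ is content, every hub $y$ satisfies
$$B_0(x)+\rho(x,z)\ge B_0(y)+\rho(y,z).$$
Moreover, $\rho(x,z)-\rho(y,z)\le1-\rho(x,y)$. Together these give $B_0(x)+1\ge B_0(y)+\rho(x,y)$, so $x$ is a best single partner for $\ell'$.

For $\ell'$ we also have $b(\{x\})\ge B(x)$. By (1), being an immunized leaf at $x$ is therefore optimal among her strategies with at most one hub as partner. Any better strategy with partner set $X\subseteq H$ has $|X|\ge2$ and $b(X)\ge b(\{x\})$. By (1), it is at least as good with immunization as without. So if such a move is available, some best response makes her an immunized connector, and Lemma 9(b) applies.

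Hence moving to $x$ is a best response for $\ell'$, and for the same reason she is content afterwards. We repeat with $\ell'$ in the role of $\ell$. ∎

**Lemma 11.** *In a gathered profile, all hubs lie in one component, and a client with at most one edge ends her turn with at most one edge.*

*Proof.* At most one hub has an immunized neighbor, so by Lemma 9(c) at most one hub is not content.

If two components contain hubs, then in one of them all hubs are content. Let $x$ be such a hub. By Lemma 9(d), the other component has a hub $y$ with $g(x,y)=B(y)>\alpha$, a contradiction.

Now suppose that a client with at most one edge ends her turn with two partners $x,y$, and possibly more. She is then vulnerable. Before the turn she lay on no path between hubs, and the number of vulnerable players has not decreased. So dropping $y$ would cost her at most the former value of $g(x,y)$, and symmetrically for $x$. By (T1), neither $x$ nor $y$ was content, a contradiction. ∎

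The *excess* of a normal profile is the sum of $|X_i|-1$ over all connectors $i$.

**Lemma 12.** *Suppose that some hub $x$ has a content immunized leaf. If $|H|=1$, we can reach an equilibrium. Otherwise we can reach a gathered profile with smaller excess.*

*Proof.* Let $|H|=1$. If the component of $x$ has $N$ nodes and $q$ vulnerable leaves, then $B(x)=N-q/m$, where $0/0=0$. Turning any client into an immunized leaf neither decreases $B(x)$ nor increases $m$. So (1) remains true, and by Lemma 1(c) this change is a best response. Let all clients become immunized leaves. They are then content. So is $x$, who reaches all nodes and has utility $n-\beta>0$ by (1).

Let $|H|\ge2$, and first apply Lemma 10. By Lemma 11 there is a connector. For a vulnerable node $v$, let $r(v)$ be the size of the component of $x$ in $G-v$. Destroying a connector removes at least one node from the component of $x$, and destroying any other client removes at most one. So $r$ is minimized by a connector $w$. No vulnerable node $v\ne w$ separates $w$ from $x$, as otherwise $r(v)<r(w)$.

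If $m\ge2$, the benefit of $w$ conditioned on her survival is thus
$$\frac1{m-1}\sum_{v\ne w}r(v)\ \ge\ B(x)\ >\ \beta m .$$
Let $w$ take a turn. Suppose she ends vulnerable with at least as many edges as before. Her utility has not decreased, so her conditional benefit still exceeds $\beta m$. Immunization would then gain more than $\beta$, although she is content. If $m=1$, the same outcome is excluded by (T1).

So $w$ ends vulnerable with fewer edges, or as an immunized leaf. In both cases the excess decreases. In the second case we apply Lemma 10 again. ∎

#### 3.6.3 Connectors

Let $i$ be a vulnerable client, and let $X'\subseteq H$ be a possible partner set for her. Let $Z$ be a component of $G-i$ with $|X'\cap Z|\ge2$. A *private set* of $z\in X'\cap Z$ is a component $K$ of $Z-v$, for a vulnerable node $v\in Z$, such that $K\cap X'=\{z\}$. Dropping $z$ from $X'$ decreases $B(i)$ by exactly
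$$\frac1m\sum_{K\text{ private set of }z}|K|.\tag{2}$$

Suppose that components $K$ of $Z-v$ and $K'$ of $Z-v'$ intersect, and that some hub of $Z$ lies in neither. Then one of them contains the other. Indeed, $Z$ is connected, so some node outside $K\cup K'$ is adjacent to one of the two sets, say to $K$. This node must be $v$. Thus $K'$ is connected, avoids $v$ and meets $K$, which gives $K'\subseteq K$.

Consequently, the private sets of one partner form a chain. If $|X'\cap Z|\ge3$, the private sets of different partners are disjoint.

**Lemma 13.** *Consider a normal profile in which all hubs lie in one component and $g(x,y)\le\alpha$ for all hubs $x,y$. Let $i$ be a vulnerable client with partner set $X\neq\emptyset$. If the vulnerable strategy with partner set $X'\subseteq H$ satisfies (T1), then $|X'\cap Z|\le|X\cap Z|$ for every component $Z$ of $G-i$.*

*Proof.* Suppose $|X'\cap Z|>|X\cap Z|$. Since $Z$ contains a hub, it meets $X$.

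If $|X\cap Z|=1$, take distinct $z,z'\in X'\cap Z$. No path between them passes through $i$. So $g(z',z)$ is at least the value (2), which exceeds $\alpha$.

If $|X\cap Z|\ge2$, then $|X'\cap Z|\ge3$. By disjointness, some $z\in X'\cap Z$ has no private set that meets $X$. Each of its private sets is then a component of the corresponding graph $G-v$. So for $x\in X\cap Z$, the value $g(x,z)$ is at least (2), which again exceeds $\alpha$. ∎

A *tip* is a hub adjacent to exactly one connector. By Lemma 9(a), every tip has a leaf. Let $\Pi$ be the expected number of unordered pairs of distinct nodes that are connected after the attack, minus $\alpha$ times the number of edges. The *rank* of a gathered profile is
$$(\text{excess},\ \text{number of immunized clients},\ \text{number of tips},\ -\Pi),$$
and ranks are compared lexicographically.

**Lemma 14.** *Suppose that no client is immunized, that all clients with at most one edge are content, and that some connector $i$ is not content. Then we can reach a gathered profile of smaller rank.*

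*Proof.* All hubs are content by Lemma 9(c), and they lie in one component by Lemma 11. Let $X$ be the partner set of $i$. She takes a turn with priority for $X$, followed by the other hubs, and ends with a partner set $X'$.

If she ends immunized or $|X'|<|X|$, the excess decreases. Otherwise Lemma 13 gives $|X'\cap Z|=|X\cap Z|$ for every component $Z$ of $G-i$.

**Case 1:** *Some $Z$ with $|X'\cap Z|\ge2$ contains a node $z\in X'\setminus X$.*

By (T1) and (2), the node $z$ has a private set. Let $K$ be the smallest one, a component of $Z-v$. Every hub in $K$ lies in all private sets of $z$. So redirecting the edge from $z$ to any hub $y\in K$ loses nothing and is a step. By the choice of priorities, $K\cap X=\emptyset$. We now choose $y$.

**Case 1a:** *The subgraph induced by $K\cup\{v\}$ contains a cycle $C$.*

Within this subgraph, take a shortest path from $v$ to $C$, ending in a node $a$. If $a$ is a client, let $u=a$ and let $y$ be a neighbor of $u$ on $C$. If $a$ is a hub, let $a,u,y$ be consecutive nodes of $C$. In both cases $u$ is a connector with partner $y$. Player $i$ redirects her edge to $y$.

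There are now two internally disjoint paths from $a$ to $y$ that avoid the edge $uy$. One runs along $C$. The other runs back to $v$, within $Z\setminus K$ to another partner of $i$, and through $i$ to $y$. Hence $u$ and $y$ stay connected without the edge $uy$ under every attack that $u$ survives. Deleting this edge would therefore change no component after any attack.

By Lemmas 9(c) and 11, the current profile satisfies the hypotheses of Lemma 13. So does the profile with $uy$ deleted. Let $u$ take a turn. If she ends vulnerable, Lemma 13 applied to the latter profile shows that she has fewer edges than before. If she ends immunized, she is a leaf. In both cases the excess decreases.

**Case 1b:** *The subgraph induced by $K\cup\{v\}$ is a tree.*

Let $y$ be a hub of $K$ that is farthest from $v$ in this tree. Its children are leaves and $y\notin X$, so $y$ was a tip before the turn. In particular, it has a leaf $\ell$.

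No other hub $y'$ has a leaf $\ell'$. To see this, consider the profile before the turn, and let $\sigma$ be the number of vulnerable nodes that separate $y$ from $y'$. As $y$ is a tip, $\sigma\ge1$. Add the gain of $\ell$ from moving to $y'$ and the gain of $\ell'$ from moving to $y$. The contributions of all nodes other than $\ell$ and $\ell'$ cancel, and the sum is $2\sigma/m>0$. But both leaves were content.

Player $i$ redirects her edge to $y$. Now $y$ is not a tip, and no other hub is a tip because no other hub has a leaf. So the number of tips has decreased.

**Case 2:** *$X$ and $X'$ differ only in components in which $i$ has exactly one partner.*

For such a component $Z$ and a hub $h\in Z$, let $F_Z(h)$ be the sum, over all vulnerable $v\in Z$, of the size of the component of $h$ in $Z-v$. If $i$ has replaced $j\in Z$ by $z$, put $\Delta_Z=F_Z(z)-F_Z(j)$. Each $\Delta_Z$ is non-negative, because $i$ is now content. Her utility has increased by $\frac1m\sum_Z\Delta_Z>0$.

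Let $N$ be the size of the component of $i$. After an attack inside $Z$, the $N-|Z|$ nodes outside $Z$ are connected to the same part of $Z$ as $i$. So $\Pi$ has increased by $\frac1m\sum_Z(N-|Z|)\Delta_Z>0$. The rank has decreased unless a new tip has appeared.

A new tip is a former partner $j$ that was replaced by some $z$ in a component $Z$. If an attack separates $j$ from $z$, the component of $j$ is now contained in $Z$. Hence $B(z)-B(j)\ge\Delta_Z/m\ge0$, and a leaf at $j$ loses nothing by moving to $z$.

Let the leaves of $j$ take turns in which $j$ has the lowest priority among the hubs. By Lemma 11, each ends with at most one edge. If one of them ends immunized, Lemma 12 decreases the excess. A mover who ends vulnerable has left $j$. Under an attack that separates $j$ from $z$, her departure neither enlarges the component of $j$ nor shrinks that of $z$. So $B(z)\ge B(j)$ still holds for the next mover. If all of them end vulnerable, then $j$ has degree one and Lemma 9(a) applies. ∎

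#### 3.6.4 Correctness of ReduceHubs

**Lemma 15.** *From every normal profile with a hub we can reach an equilibrium or a normal profile with fewer hubs.*

*Proof.* Let immunized leaves take turns until none is left or one of them ends immunized. In the latter case apply Lemma 10. The profile is now gathered, and we show how to decrease its rank.

**Case 1:** *Some client is immunized.* She takes a turn and ends with at most one edge by Lemma 11. If she ends vulnerable, the excess is unchanged and there are fewer immunized clients. Otherwise Lemma 12 applies.

**Case 2:** *No client is immunized, and some client with at most one edge is not content.* She takes a turn and ends with at most one edge. If she ends immunized, Lemma 12 applies. Otherwise the first three entries of the rank are unchanged. Only pairs that contain her are affected, so $\Pi$ increases by her gain in utility.

**Case 3:** *Neither case applies.* All hubs are content by Lemma 9(c). Either the profile is an equilibrium or Lemma 14 applies. ∎

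### 3.7 Cost Analysis

We now complete the proof of Theorem 1. A turn has polynomially many steps by Lemma 2. Apart from single passes over the players, every loop above strictly changes a tuple of constant length in a fixed lexicographic direction.

All entries of these tuples other than $Q$ and $\Pi$ are integers of absolute value at most $n^2$. The value $Q$ is determined by $t$, $k$, the number of spokes and one integer in $[0,n^2]$. The value $\Pi$ is determined by $m$, the number of edges and one integer in $[0,n^3]$. So every loop has polynomially many iterations, independently of $\alpha$ and $\beta$. The loops are nested to constant depth, which proves the bound on the length.

To construct the sequence, it suffices to evaluate utilities, perform graph searches and compute best responses. There are only $O(n^2)$ swap moves per player. For unrestricted moves, Friedrich et al. [6] compute a best response against the maximum carnage adversary in polynomial time. ∎

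## 4 Random Best Response Dynamics

In the *random best response dynamics*, a player is chosen uniformly at random in each step. She plays a best response chosen uniformly among all her best responses, even if she is already content. The process stops when the profile is an equilibrium.

**Theorem 2.** *Let $\alpha\ge1$ and $\beta>0$, and consider the maximum carnage adversary. From every initial profile, the random best response dynamics stops with probability one and in finite expected time. It stops at a Nash equilibrium for unrestricted moves and at a swapstable equilibrium for swap moves.*

*Proof.* We use the standard argument for weakly acyclic games [11]. Let $L$ be the length bound of Theorem 1. A player has $2^n$ strategies, so every possible step has probability at least $\delta=1/(n2^n)$. From any profile, the process therefore stops within $L$ steps with probability at least $\delta^L$. It runs for more than $rL$ steps with probability at most $(1-\delta^L)^r$. ∎

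The proof applies to any rule that gives every possible step a probability bounded away from zero. Without the stopping rule, an indifferent player may lead the process out of the set of equilibria. The same argument shows that it then returns to this set with probability one.

## 5 Conclusion

For the maximum carnage adversary and edge prices of at least 1, the best response cycles of the game cannot trap players who move in random order and break ties randomly. From every profile a polynomially long sequence of best responses leads to an equilibrium. The main tool is to count the nodes that receive edges and to use the players' indifference to reduce that number.

**Future Work.** Our bound on the expected time of the random process is far from polynomial, so the speed seen in simulations remains unexplained. It is also open whether strictly improving best responses suffice, and what happens under a fixed activation order. For $\alpha<1$, an edge to an isolated node can be profitable, and our measure of progress would have to change. Finally, for the random attack and maximum disruption adversaries, joining the unique largest region need not be fatal, a property that all three of our subroutines use.
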